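# Asymptotic equivalence of adaptively observed geometric Brownian motion and regular regression to a Gaussian shift

Claude

*Autonomous unpublished manuscript*

**Abstract**

In an adaptive experiment, past data decide what is observed next. We consider observations from a regular one-parameter family, or returns of a geometric Brownian motion, driven by a Hölder function of order $\beta\in(1/2,1]$ with values in a compact interval. After a non-adaptive initial sample, explicit kernels turn each observation immediately into a Gaussian one, and back. The total variation error is small uniformly over all strategies and all numbers of observations. For designs that move forward in time with gaps at most $1/n$, it is at most $n^{-(2\beta-1)/(4\beta+2)+o(1)}$. For geometric Brownian motion, this exponent and the condition $\beta>1/2$ are sharp. When an initial grid is followed by design points in any order, equivalence holds for $\beta>(1+\sqrt5)/4$, and for every $\beta>1/2$ up to a vanishing change of the Gaussian noise level.

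## 1 Introduction

A basic model for the price of an asset with time-dependent volatility is

$$dS_t=\sigma(t)S_t\,dW_t,\qquad t\in[0,1].\tag{1}$$

Let $\sigma$ belong to

$$\Sigma(\beta,L)=\{\sigma:[0,1]\to[\sigma_-,\sigma_+]\ :\ |\sigma(s)-\sigma(t)|\le L|s-t|^\beta\},$$

where $0<\sigma_-<\sigma_+$. Butucea and Nussbaum [5] showed that, for $\beta>1/2$, observing $S$ at the times $i/n$ is asymptotically equivalent to observing

$$dX_t=\sqrt2\,\log\sigma(t)\,dt+n^{-1/2}dB_t.\tag{2}$$

(The factor is printed as $1/\sqrt2$ in [5]. The Fisher information $2/\sigma^2$ gives $\sqrt2$, as in [9].)

This result concerns one decision, taken after all observations on a fixed grid have been collected. Many uses of the model are of another kind. One forecasts while the data arrive, samples faster when the volatility seems to move, chooses which asset to watch, or intervenes and changes the volatility. An ordinary equivalence theorem does not apply there: its kernel needs the whole sample, and the sample depends on the earlier decisions.

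We prove equivalence theorems for such adaptive experiments. They cover every regular one-parameter family, in the sense of Section 2, and $K$ unknown Hölder functions, called arms, of order $\beta\in(1/2,1]$. Put

$$\rho_n=n^{-(2\beta-1)/(4\beta+2)},\qquad m_0=\lceil n^{2\beta/(2\beta+1)}\rceil .$$

* Suppose that each arm is observed in chronological order with gaps at most $1/n$, and that its first $m_0$ observations are not adaptive. Then the distance to the Gaussian experiment is at most $\sqrt K\,\rho_nn^{o(1)}$ (Theorem 1). The number of observations is unrestricted, so the gap condition can be met by an arbitrarily small fraction of them.
* Suppose that an initial grid of $n$ points is followed by design points in any order, as in active learning. For fixed $K$, equivalence holds when $\beta>(1+\sqrt5)/4$. For every $\beta>1/2$, the experiment lies asymptotically between two Gaussian experiments whose variances tend to one (Theorem 2).
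* For the price model (1), the threshold $1/2$ and the exponent of $\rho_n$ cannot be improved (Theorem 3).

The classical theory treats non-adaptive designs; see Brown and Low [3], Nussbaum [15] and Grama and Nussbaum [8, 9]. The last three papers rely on the Hungarian construction. The regularity conditions of [9] are weaker than ours in the moments and the smoothness they require of the family. Explicit kernels for particular models are given in [2, 6, 16]. Sequential experiments are compared exactly by Greenshtein [10] and by Renou and Venel [17]. Gaussian limits of adaptive experiments, in parametric or $n^{-1/2}$-local settings, are obtained by Hirano and Porter [11], Adusumilli [1] and Kuang and Wager [14]. We know of no earlier global nonparametric equivalence that is uniform over adaptive designs.

The proof turns each observation into a Brownian path of random length. These paths are stored in reservoirs of fixed capacity and released at a constant rate. Grama and Neumann [7] already embedded scores, by Skorokhod's method, in a hierarchy of Wiener processes of prescribed lengths. Here a reservoir with delay of order $4^j$ supplies only a fraction $2^{-j}$ of each output. The resulting error is removed by a change of measure in the reservoir that is filled last.

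Section 2 defines the distance between adaptive experiments. Section 3 contains the construction and the theorems.

## 2 Notation, definitions

All spaces are standard Borel. We write $\|P-Q\|=\sup_A|P(A)-Q(A)|$ and $H^2(P,Q)=\frac12\int(\sqrt{dP}-\sqrt{dQ})^2$, and $\|\cdot\|_p$ is the $L^p$ norm. We use Pinsker's inequality $2\|P-Q\|^2\le KL(P,Q)$. Constants may depend on the model, on $\beta$ and $L$, and on auxiliary exponents. They never depend on $n$, on $K$, or on the protocol defined below.

An *adaptive experiment* is a Markov kernel giving the law of one observation for a known design $d$ and an unknown parameter $\vartheta$. A *protocol* $\pi$ is a finite sequence of measurable maps

$$(d_i,\vartheta_i)=\pi_i(y_1,\dots,y_{i-1}),\qquad i=1,\dots,N.$$

The maps are constant for $i\le n_0$, and these steps form the *initial sample*. A protocol describes both the statistician, who chooses $d_i$, and nature, which chooses $\vartheta_i$. Drawing each $y_i$ from an experiment $F$ at $(d_i,\vartheta_i)$ gives a law $F^\pi$ of $(y_1,\dots,y_N)$.

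A *converter* $\Gamma$ from $E$ to $F$ is a sequence of measurable maps

$$y_i=\Gamma_i\big(U,(d_l,z_l)_{l\le\max(i,n_0)}\big),$$

where $U$ is an independent random seed. After the initial sample, it therefore works without delay. Let the protocol act on the outputs $y_i$, and draw the input $z_i$ from $E$ at $(d_i,\vartheta_i)$. Denote the resulting law of the outputs by $(\Gamma E)^\pi$. For a class $\Pi$ of protocols, put

$$\delta(E,F;\Pi)=\inf_\Gamma\sup_{\pi\in\Pi}\|(\Gamma E)^\pi-F^\pi\|,$$

and let $\Delta(E,F;\Pi)$ be the larger of $\delta(E,F;\Pi)$ and $\delta(F,E;\Pi)$.

A strategy for $F$, run on the outputs of $\Gamma$, is a strategy for $E$. The joint law of all designs, parameters and decisions then changes by at most the error of $\Gamma$. So does the risk, for any loss in $[0,1]$ that depends on these quantities.

Our classes are defined by constraints that hold for every history. A protocol composed with a converter whose seed is fixed therefore stays in its class. This gives the triangle inequality for $\delta$.

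Let $\Theta$ be a compact interval. We call $(P_\theta)_{\theta\in\Theta}$ *regular* if $\theta\mapsto P_\theta$ is injective and there are scores $\psi_u$ such that

$$E_u\psi_u=0,\qquad E_u\psi_u^2=1,\qquad \sup_uE_u|\psi_u|^p<\infty\ \text{ for all }p,\tag{3}$$

$$\int\Big(\sqrt{dP_\theta}-\big(1+\tfrac12(\theta-u)\psi_u\big)\sqrt{dP_u}\Big)^2\le C(\theta-u)^4.\tag{4}$$

Unit information means that the variance-stabilizing parameter is used. In that parameter, Taylor's formula shows that a one-parameter exponential family is regular on compact subintervals of the interior of its parameter space. An example is $N(0,e^{\sqrt2\theta})$.

The design is a pair $d=(a,x)\in\{1,\dots,K\}\times[0,1]$. In the experiment $E$ one observes $P_\theta$. In $G_\lambda$ one observes $N(\theta,1/\lambda)$, and $G=G_1$. All protocols must satisfy

$$\theta_i\in\Theta,\qquad|\theta_i-\theta_l|\le L|x_i-x_l|^\beta\quad\text{whenever }a_i=a_l.\tag{5}$$

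This includes $\theta_i=f_{a_i}(x_i)$ for fixed Hölder functions $f_a$. We consider two classes, both with $N$ arbitrary.

* $\Pi_n^{\rm chr}$: the initial sample has $m_0$ steps on each arm. On each arm, the first design point lies in $[0,1/n)$ and successive points increase by amounts in $[0,1/n]$.
* $\Pi_n^{\rm free}$: the initial sample consists of the points $0,1/n,\dots,(n-1)/n$ on each arm. Later design points are unrestricted.

The following inequality goes back to Kabanov, Liptser and Shiryaev [12].

**Lemma 1** *Let $P,Q$ be laws of $(\zeta,y_1,\dots,y_N)$ with the same law of $\zeta$. Let $P_i,Q_i$ be the conditional laws of $y_i$ given the past. Then*

$$\|P-Q\|^2\le16\,E_P\sum_iH^2(P_i,Q_i).$$

**Proof.** Let $R=(P+Q)/2$, let $z_i$ be the density process of $P$ with respect to $R$, and put $A_i=\sqrt{z_i(2-z_i)}$. Then $A_0=1$ and $E_R[A_i\mid\text{past}]=A_{i-1}(1-H^2(P_i,Q_i))$.

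Let $s$ be the first $i$ with $z_i<1/2$, or $N$ if there is none. For $i\le s$ we have $A_{i-1}\le\sqrt3z_{i-1}$. Hence $E_R(1-A_s)\le\sqrt3E_P\sum H^2(P_i,Q_i)$. Finally,

$$\|P-Q\|=E_R|z_N-1|\le2E_R|z_s-1|,\qquad (z_s-1)^2\le2(1-A_s).\qquad\blacksquare$$

## 3 Equivalence results

The family $(P_\theta)$ is regular throughout. We first treat one observation, then a stream of observations with nearly constant parameter, and finally general protocols.

### One observation

Fix $u\in\Theta$, called the *pilot*. Pilots will be taken from a countable dense subset of $\Theta$, so that no question of measurability in $u$ arises. Let $F_u$ be the law of $\psi_u$ under $P_u$. Draw $(\alpha,\alpha')$ from the law that has mass $F_u\{0\}$ at $(0,0)$ and is given by

$$(s+t)\,F_u(-ds)F_u(dt)/E_u\psi_u^+,\qquad s,t>0,$$

elsewhere. Run a Brownian motion $\omega$ with drift $\theta-u$ from $0$ until its exit time $\tau$ from $(-\alpha,\alpha')$. Then draw $Z$ from $P_u(\cdot\mid\psi_u=\omega(\tau))$. Denote the law of $(Z,\alpha,\alpha',\omega)$ by $\Lambda_{u,\theta}$.

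Skorokhod's embedding theorem [13, Chapter 14] says that under $\Lambda_{u,u}$ we have $\omega(\tau)\sim F_u$ and $E\tau=1$. Consequently $Z\sim P_u$ and $\omega(\tau)=\psi_u(Z)$ under this law.

Let $\Lambda'_{u,\theta}$ be obtained by drawing $Z$ from $P_\theta$, and then $(\alpha,\alpha',\omega)$ from its conditional law given $Z$ under $\Lambda_{u,u}$. This completion of $Z$ does not require knowledge of $\theta$.

**Lemma 2** *Uniformly in $u,\theta\in\Theta$, we have $H(\Lambda_{u,\theta},\Lambda'_{u,\theta})\le C(\theta-u)^2$. Under $\Lambda_{u,\theta}$,*

$$E\tau^p\le C_p,\qquad E\tau\ge c>0,\qquad|E\tau-1|\le C|\theta-u|.$$

**Proof.** By (3) and Hölder's inequality, $E_u\psi_u^+$ is bounded below. So $w=\alpha+\alpha'$ has uniformly bounded moments. Whatever its drift and starting point, a Brownian motion stays in an interval of length $w$ for time $w^2$ with probability at most $P(|N(0,1)|\le1)$. This bounds the moments of $\tau$.

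Put $h=\theta-u$. By Girsanov's theorem, the square root of $d\Lambda_{u,\theta}/d\Lambda_{u,u}$ is

$$\Phi(h)=\exp\big(h\omega(\tau)/2-h^2\tau/4\big).$$

Take norms under $\Lambda_{u,u}$. The Burkholder–Davis–Gundy inequality gives

$$\|\Phi''(h)\|_2^2=E_{\Lambda_{u,\theta}}\big[\big((\omega(\tau)-h\tau)^2/4-\tau/2\big)^2\big]\le C.$$

Hence $\|\Phi(h)-1-h\psi_u(Z)/2\|_2\le Ch^2$. Together with (4), this proves the Hellinger bound.

Next, $|E\tau-1|\le\|\Phi-1\|_2\,\|\tau(\Phi+1)\|_2\le C|h|$. Jensen's inequality for the probability measure $\tau\,d\Lambda_{u,u}$ gives $E\tau\ge c$. ■

The path $s\mapsto\omega(s)+us$, $0\le s\le\tau$, is called a *piece* of length $\tau$. Under $\Lambda_{u,\theta}$ it is a stopped Brownian motion with drift $\theta$. A simulated Brownian path with drift $u$ is called *filler*.

A sequence of steps has the *ideal law* if the past determines $\theta_i$ and $u_i$, and the conditional law of $(Z_i,\alpha_i,\alpha_i',\omega_i)$ is $\Lambda_{u_i,\theta_i}$.

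**Lemma 3** *Under the ideal law, select at most $m$ steps by a predictable rule and number them $l=1,2,\dots$. Put $T_l=\tau_1+\dots+\tau_l$ and $h^*=\max_l|\theta_l-u_l|$, with $h^*=0$ if no step is selected.*

*(i) Suppose that $\|h^*\|_p\le C_pm^{-1/2}$ for all $p$. Then for all $\eta,p>0$, outside an event of probability $Cm^{-p}$,*

$$|T_l-T_k-(l-k)|\le m^\eta\sqrt{l-k}\quad\text{for all }0\le k<l\text{ that occur.}\tag{6}$$

*(ii) If all $m$ steps occur, let $\hat u$ be the total increment of their pieces divided by $T_m$ (with $0/0=0$), projected on $\Theta$ and rounded within $1/m$. On this event, the distance from $\hat u$ to $[\min\theta_l,\max\theta_l]$ has $L^p$ norm at most $C_pm^{-1/2}$.*

*(iii) From $m$ independent observations with laws $P_{\theta_l}$, where $|\theta_l-\theta|\le Cm^{-1/2}$, one can construct an estimator with $\|\hat u-\theta\|_p\le C_pm^{-1/2}$ for all $p$.*

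**Proof.** Along the selected steps, the variables $\tau_l-E[\tau_l\mid\text{past}]$ are martingale differences with bounded moments. We set them to zero for steps that do not occur. By Burkholder's inequality, a sum of $l-k$ consecutive ones has $L^p$ norm at most $C_p\sqrt{l-k}$. The conditional means contribute at most $C(l-k)h^*\le C\sqrt{l-k}\,\sqrt m\,h^*$ to (6). Markov's inequality and a union bound give (i).

The increment of piece $l$ is $\theta_l\tau_l$ plus a martingale difference with bounded moments. Since $E[\tau_l\mid\text{past}]\ge c$, the probability that all steps occur and $T_m<cm/2$ is $O(m^{-p})$ for every $p$. This gives (ii).

For bounded $\chi$, condition (4) shows that $\theta\mapsto E_\theta\chi$ has a first-order expansion with uniformly quadratic remainder. It is thus continuously differentiable, with derivative $E_\theta\chi\psi_\theta$. For $\chi=\operatorname{sign}\psi_u$, this derivative is positive at $u$. By compactness and injectivity, there is a finite vector $\chi$ of bounded functions for which $\theta\mapsto E_\theta\chi$ is bi-Lipschitz. The minimum distance estimator based on the sample mean of $\chi$ satisfies (iii). ■

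### A cascade of reservoirs

A *module* serves at most $m\ge2$ steps with one pilot $u$, and has its own clock. Fix $\eta\in(0,1/2)$ and put

$$g=\lceil36m^{2\eta}\rceil,\qquad J=\lceil\log_4m\rceil,\qquad D_j=g4^j,\qquad c_j=g2^j\quad(1\le j\le J).$$

Reservoir $(j,r)$ has capacity $c_j$. For $r\ge1$ it is open during the clock interval $I_{j,r}=[(r-1)D_j,rD_j)$. The module works as follows.

1. An arriving piece is poured, from its beginning, into the open reservoir of lowest level $j$ that is not full. It is cut when that reservoir fills, and the rest continues in the same way. Anything left after level $J$ is discarded.
2. When a reservoir closes, it is completed with filler. Closings precede arrivals at the same clock time. The reservoirs with $r=-1,0$ are filled with filler when the module starts.
3. Reservoir $(j,r)$ is *spent* during $I_{j,r+2}$. Over that interval, a continuous process $Y^j$ increases by the total increment stored in the reservoir. It is interpolated by an independent Brownian bridge with variance $2^{-j}$ per unit time.
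4. With an independent Brownian motion $B^0$, the module emits

$$Y(t)=\sum_{j=1}^JY^j(t)+2^{-J}ut+2^{-J/2}B^0(t).$$

Let $\bar\theta_j(t)$ be the average drift of the contents of the level-$j$ reservoir spent at time $t$. Since $c_j/D_j=2^{-j}$, these drifts contribute to $Y$ at the rate

$$\mu(t)=2^{-J}u+\sum_{j=1}^J2^{-j}\bar\theta_j(t).\tag{7}$$

The same module serves both directions.

*Forward, from $E$ to $G$.* The $l$-th input $Z_l$ is completed as in the definition of $\Lambda'$. Its piece arrives at clock time $l-1$. Step $l$ occupies $[l-1,l)$, and its output is $Y(l)-Y(l-1)$.

*Backward, from $G$ to $E$.* The $l$-th input is regarded as the increment of a piece of length one, which arrives at time $T_{l-1}$. The capacities are integers, so such pieces are never cut. We draw $(\alpha,\alpha')$ and follow

$$\omega_l(s)=Y(T_{l-1}+s)-Y(T_{l-1})-us$$

until its exit time $\tau_l$ from $(-\alpha,\alpha')$. Step $l$ occupies $[T_{l-1},T_l)$, and its output is drawn from $P_u(\cdot\mid\psi_u=\omega_l(\tau_l))$.

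For a module, put

$$h^*=\max_l|\theta_l-u|,\qquad V^2=\sup_{l_0<l_1<\cdots}\sum_s(\theta_{l_{s+1}}-\theta_{l_s})^2.$$

Define

$$e_{l,j}=\begin{cases}2h^*,&l\le4D_j,\\ \max_{l-4D_j\le k\le l}|\theta_k-\theta_l|,&l>4D_j,\end{cases}\qquad R_l=2^{-J}h^*+\sum_{j=1}^J2^{-j}e_{l,j}.$$

**Lemma 4** *Suppose that (6) holds. In both directions, everything in a level-$j$ reservoir spent during step $l$ has drift within $e_{l,j}$ of $\theta_l$. In particular, $|\mu(t)-\theta_l|\le R_l$ during that step. Moreover,*

$$\sum_lR_l^2\le CgJ^2(h^{*2}+V^2).\tag{8}$$

**Proof.** The first claim is immediate for $l\le4D_j$. Let $l>4D_j$. By (6), a sum of at most $4D_j$ consecutive $\tau$'s differs from its number of terms by at most $c_j/3$.

The partitions $(I_{j,r})_r$ are nested. During $I_{j,r}$, the levels $1,\dots,j$ therefore have total capacity $D_j(1-2^{-j})=D_j-c_j$. If at least this length arrives, reservoir $(j,r)$ needs no filler.

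In the forward direction, $D_j$ consecutive pieces arrived while the reservoir was open. Their indices lie in $(l-4D_j,l]$, and their total length is at least $D_j-c_j/3$. This proves the claim.

In the backward direction, let $t\in[T_{l-1},T_l)$. The reservoir corresponds to an interval $[x,x+D_j)$ with $t-3D_j<x\le t-2D_j$. Since

$$T_{l-1}-T_{l-4D_j}\ge4D_j-1-c_j/3\ge3D_j,$$

we have $x>T_{l-4D_j}$. Let $k$ and $k'$ be the first indices with $T_k\ge x$ and $T_{k'}\ge x+D_j$. Then $l-4D_j<k\le k'\le l$, and the pieces that arrived are $k+1,\dots,k'$. From $T_{k'}-T_{k-1}>D_j$ we get

$$k'-k>D_j-1-c_j/3\ge D_j-c_j.$$

The claim follows again.

To prove (8), group the indices $l>4D_j$ by their residue modulo $4D_j$. Within a group the windows do not overlap, so the group contributes at most $V^2$ to $\sum_le_{l,j}^2$. Thus $\sum_le_{l,j}^2\le4D_j(4h^{*2}+V^2)$. Minkowski's inequality and $2^{-j}\sqrt{D_j}=\sqrt g$ give (8). ■

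We now run many modules together. The clock of a module stands still while others are served. The protocol may also depend on a random element $\zeta$, which represents everything that happened earlier.

**Proposition 1** *Suppose that the following hold.*

* *Each step is assigned to one of finitely many modules $\nu$, as a function of $\zeta$ and the earlier outputs.*
* *For every history, module $\nu$ receives at most $m_\nu$ steps and $V_\nu\le v_\nu$.*
* *Its pilot is fixed at its first step, as a function of $\zeta$, the designs so far and the earlier paths $\omega_i$.*
* *Under the ideal law, $\|h_\nu^*\|_p\le C_p\gamma_\nu$ for all $p$, where $\gamma_\nu\le m_\nu^{-1/2}$.*

*Then, in both directions and for every $p$, the squared total variation distance between the law of $(\zeta,\text{outputs})$ and its law in the target experiment is at most*

$$C\sum_\nu\big(m_\nu^{5\eta}(\gamma_\nu^2+v_\nu^2)+m_\nu^{-p}\big).\tag{9}$$

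**Proof.** We may assume that module $\nu$ receives exactly $m_\nu$ steps. To arrange this, prolong the protocol by repeating the last parameter of each module. For an unused module, take the pilot and all parameters equal to a fixed constant. This changes neither $h^*_\nu$ nor $V_\nu$.

By Lemmas 1 and 2, replacing $\Lambda$ by $\Lambda'$ at every step changes the ideal law, in squared total variation, by at most

$$C\sum_\nu m_\nu Eh_\nu^{*4}\le C\sum_\nu\gamma_\nu^2.\tag{10}$$

*Forward direction.* By (10) we may work under the ideal law $\mathbb P$. Realize it with one Brownian motion $W$, laying all pieces and fillers on its time axis in their order of creation. Together they form the path $W(s)+\int_0^sa(t)\,dt$, where $a$ is the current parameter on a piece and the pilot on filler. The variable $\zeta$, the bridges, the processes $B^0$ and the auxiliary uniform variables are independent of $W$. We include them in the initial $\sigma$-field.

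The times allotted to the different reservoirs form disjoint progressive sets. The collection of reservoirs that are spent is non-random. The set allotted to such a reservoir of level $j$ has measure exactly $c_j$.

Consider one module and a block $I_{1,r}$ that meets $[0,m)$. Put

$$\theta^\circ=\theta_{\max(1,(r-3)D_1+1)},\qquad \kappa=2\Big(\theta^\circ-2^{-J}u-\sum_{j\ge2}2^{-j}\bar\theta_j\Big),$$

where $\bar\theta_j$ is the constant value of $\bar\theta_j(t)$ on $I_{1,r}$.

The number $\kappa$ is known when the filling of reservoir $(1,r-2)$ begins. Indeed, $\theta^\circ$ is the parameter of the step at which that filling begins. Each reservoir of level $j\ge2$ that appears in $\kappa$ is either initial, with drift $u$, or has closed by time

$$(r-1)D_1-D_j\le(r-3)D_1.$$

Define $\tilde a=\kappa$ on the times allotted to reservoir $(1,r-2)$, for all such blocks of all modules, and $\tilde a=a$ elsewhere. The difference $\tilde a-a$ is progressive and bounded, and it vanishes outside a set of bounded measure. Girsanov's theorem gives an equivalent law $\mathbb Q$, equal to $\mathbb P$ on the initial $\sigma$-field, under which $\tilde W=W-\int(\tilde a-a)$ is a Brownian motion. Moreover,

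$$KL(\mathbb P,\mathbb Q)=\tfrac12E_{\mathbb P}\int(\tilde a-a)^2.$$

Let $l$ be a step in the block, and suppose that (6) holds for the module. Since $|\theta^\circ-\theta_l|\le e_{l,1}$, Lemma 4 gives $|\kappa-\theta_l|\le4R_l$. It also gives $|a-\theta_l|\le2R_l$ on the reservoir. The module thus contributes at most $CD_1\sum_lR_l^2$ to the integral. If (6) fails, it contributes at most $Cm$. By (8) and Lemma 3(i), $KL(\mathbb P,\mathbb Q)$ is bounded by (9).

Under $\mathbb Q$, consider the integrals of $d\tilde W$ over the sets allotted to the spent reservoirs. Every linear combination of them is the terminal value of a continuous martingale with non-random total quadratic variation. The integrals are therefore independent $N(0,c_j)$ variables, independent of the initial $\sigma$-field. With the bridges and $B^0$, they produce an independent standard Brownian motion for each module. By the choice of $\kappa$, the drift (7) becomes $\theta^\circ$. The $l$-th output of module $\nu$ is consequently

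$$\theta^\circ_{\nu,l}+\xi_{\nu,l},$$

where the $\xi_{\nu,l}$ are independent standard normal variables, independent of $\zeta$.

At each step, $(\nu,l)$ and $\theta^\circ_{\nu,l}$ are functions of $\zeta$ and the earlier outputs. Given these, the output has law $N(\theta^\circ_{\nu,l},1)$. The Kullback–Leibler divergence from the target law is therefore

$$\tfrac12E_{\mathbb Q}\sum_{\nu,l}(\theta_{\nu,l}-\theta^\circ_{\nu,l})^2\le C\sum_\nu m_\nu^{2\eta}v_\nu^2,$$

by the grouping argument of Lemma 4. This proves the forward bound.

*Backward direction.* A reservoir of level $j$ has $c_j$ places of unit length. Attach independent standard normal variables to all places, and to a separate list of places for discarded inputs. Realize each input as $\theta_i$ plus the variable of the place it takes, and realize filler in the same way. This gives the correct law, because the place is determined by the past and has not been used before.

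In this realization $Y_\nu=B_\nu+\int\mu_\nu$, with independent standard Brownian motions $B_\nu$. Join the segments of the $Y_\nu$ in the order in which they are read. By the strong Markov property, the joined path is a Brownian motion plus a drift $\mu$. This drift is bounded, and it depends only on earlier arrival times, parameters and pilots. It is thus a non-anticipating function of the joined path, of $\zeta$, and of the auxiliary uniform variables.

Under the ideal law, the joined path has drift $\theta_i$ during step $i$. Girsanov's theorem bounds the divergence of the ideal law from the actual law by

$$\tfrac12E_{\rm ideal}\sum_\nu\sum_l\int_{T_{l-1}}^{T_l}(\mu_\nu(t)-\theta_l)^2dt.$$

If (6) holds, then $\tau_l\le1+m^\eta$, and a module contributes at most $Cm^\eta\sum_lR_l^2$. Otherwise it contributes at most $CT_m$, and $\|T_m\|_2\le Cm$. The divergence is therefore bounded by (9).

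Finally, with $\Lambda'$ in place of $\Lambda$, the variables $Z_i$ have exactly the target law. So (10) completes the proof. ■

### Adaptive designs

**Theorem 1** *Let $(P_\theta)$ be regular and $1/2<\beta\le1$. For every $\eta>0$,*

$$\Delta(E,G;\Pi_n^{\rm chr})\le C\sqrt K\,n^\eta\rho_n.$$

**Proof.** The first two steps apply to both classes of protocols and to both directions. We may assume that $n$ is large and $\eta$ is small.

*Initial sample.* Cut the initial sample of each arm into runs of between $m_0$ and $2m_0$ consecutive points. There are at most $Kn/m_0$ runs. Since $2\beta\ge1$, any nondecreasing sequence of design points of one arm in an interval of length $b$ satisfies

$$V^2\le L^2b^{2\beta}.\tag{11}$$

On a run, this is at most $C/m_0$.

We use sample splitting as in [15]. First convert the even-numbered observations of each run by one module. Its pilot is computed from the odd-numbered inputs by Lemma 3(iii). Then convert the odd-numbered inputs, with fresh randomness and a pilot computed from the even-numbered outputs.

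Up to the error of the first conversion, the even outputs have the target law and are independent of the odd inputs. The family $N(\theta,1)$ is also regular. Lemma 3(iii) and Proposition 1 thus apply to both conversions. The squared error is at most

$$CKn\,m_0^{5\eta-2}\le CKn^{5\eta}\rho_n^2.$$

From now on, $\zeta$ comprises all initial inputs and outputs. It remains to convert the later steps, and the two errors add.

*Cells and pilots.* For $k\ge0$ put

$$b_k=2^{-k}m_0/n,\qquad M_k=\lceil4^{\beta k}m_0\rceil\asymp b_k^{-2\beta}.$$

For each arm, the *cells of generation $k$* are the intervals $[(r-1)b_k,rb_k)$ that meet $[0,1]$. There are at most $2/b_k$ of them. A later step is assigned to the cell of lowest generation $k$ that contains its design point and has received fewer than $M_k$ steps. Only finitely many cells can be reached in $N$ steps.

When a cell of generation $k\ge1$ is first used, its parent has received exactly $M_{k-1}$ steps. We compute its pilot from these steps by Lemma 3(ii).

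In $\Pi_n^{\rm free}$, a cell of generation $0$ takes its pilot from the inputs of the nearest initial run. In $\Pi_n^{\rm chr}$, the first two cells do the same. Every further cell of generation $0$ uses Lemma 3(ii) for its left neighbour, which has received $m_0$ steps because of the gap condition.

In all cases, (5) and Lemma 3 show that, under the ideal law, a cell of generation $k$ satisfies

$$\|h^*\|_p\le C_pM_k^{-1/2}.\tag{12}$$

*Chronological designs.* Use one module for each cell. By (11) and (12), we may take $m_\nu=M_k$, $\gamma_\nu^2=1/M_k$ and $v_\nu^2=C/M_k$. For large $p$, the bound (9) is at most

$$CK\sum_{k\ge0}b_k^{-1}M_k^{5\eta-1}\le CK\,n\,m_0^{5\eta-2}\sum_{k\ge0}2^{k(1-2\beta(1-5\eta))}\le CKn^{5\eta}\rho_n^2.\tag{13}$$

The series converges for small $\eta$ because $\beta>1/2$. Since $\eta$ is arbitrary, the theorem follows. ■

**Remark 1** Consider a bandit with $T$ rounds and a fixed number of arms, whose parameters are Hölder functions of rescaled time. Suppose that each arm is played at least once in every $T/n$ rounds, where $n\to\infty$ arbitrarily slowly, and that the first $Km_0$ rounds cycle through the arms. By Theorem 1, every such Gaussian policy has a counterpart for Bernoulli, Poisson or other regular observations, and conversely. The laws of the whole sequences of arms played, and hence of the regrets computed from the parameters, differ by $o(1)$ in total variation.

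**Theorem 2** *Let $(P_\theta)$ be regular and $n\ge2$.*

*(a) If $(1+\sqrt5)/4<\beta\le1$, then for every $\eta>0$,*

$$\Delta(E,G;\Pi_n^{\rm free})\le C\sqrt K\,n^{\eta-(4\beta^2-2\beta-1)/(2(2\beta+1)^2)}.$$

*(b) If $1/2<\beta\le1$, then for every sufficiently small $\eta>0$, with $\varepsilon=m_0^{-\eta/4}$,*

$$\delta(E,G_{1-\varepsilon};\Pi_n^{\rm free})+\delta(G_{1+\varepsilon},E;\Pi_n^{\rm free})\le C\sqrt K\,n^\eta\rho_n.$$

**Proof.** We keep the treatment of the initial sample, the cells and the pilots of the preceding proof. In (b), independent Gaussian noise is added to adjust the variance on the initial sample. We may assume that $n$ is large.

(a) Divide a cell of generation $k$ into $Q=\lceil M_k^{1/(2\beta+1)}\rceil$ equal parts. In each part, let consecutive groups of $m=\lceil M_k/Q\rceil$ steps form modules, all with the pilot of the cell. The cell uses at most $2Q$ modules, which we label in order of opening. Whatever the order of the design points,

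$$V^2\le mL^2(b_k/Q)^{2\beta}\le C/M_k.$$

By (12), the bound (9) is at most

$$CK\sum_kb_k^{-1}M_k^{5\eta-2\beta/(2\beta+1)}.$$

For small $\eta$ this series is dominated by its first term, since $4\beta^2>2\beta+1$. That term is at most

$$CKn^{5\eta-(4\beta^2-2\beta-1)/(2\beta+1)^2},$$

which also dominates the squared error on the initial sample. This proves (a).

(b) The surplus $\varepsilon$ allows a simpler storage rule. Fix a cell with length $b$, quota $M$ and pilot $u$. Put $q=\lceil M^\eta\rceil$ and $q'=\lfloor\varepsilon q/2\rfloor$.

Call the dyadic subintervals of the cell *nodes*. The cell itself is the root, of depth $0$. Assign each step to the shallowest node that contains its design point and has received fewer than $q$ steps. At most $M$ nodes are used, and we label them in order of opening. Since $\varepsilon q\ge q^{3/4}$, Lemma 3(i) shows that each of them satisfies

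$$\max_l|T_l-l|\le q^{3/5}\le q'\tag{14}$$

except with probability $O(q^{-p})$, for every $p$.

*Forward direction.* Each node has $q$ reservoirs of capacity $1-\varepsilon$. Its $l$-th output is the increment stored in its $l$-th reservoir, divided by $1-\varepsilon$. The pieces of a node fill its own reservoirs $q'+1,\dots,q$ in order, and then the first $q'$ reservoirs of each of its two children. The first $q'$ reservoirs of the root contain filler.

An own reservoir that is not full when needed is completed with filler. The same is done for the children's first $q'$ reservoirs after step $q$. Under (14) no such completion occurs, because

$$T_l\ge l-q',\qquad T_q\ge q-q'\ge(q+q')(1-\varepsilon).$$

Pass to the ideal law and realize it with one Brownian motion, as in Proposition 1. After the last step, complete with driftless paths the unfinished reservoirs of the finitely many reachable nodes. By Girsanov's theorem, change the drift of everything stored by a node during the protocol, including its filler, to the first parameter of that node.

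The quadratic variation argument of Proposition 1 shows that the outputs are then conditionally $N(\theta^\circ,1/(1-\varepsilon))$. Here $\theta^\circ$ is the first parameter of the node or of its parent, and is a function of $\zeta$ and the earlier outputs. A second comparison replaces $\theta^\circ$ by the current parameter.

A node of depth $s$ that satisfies (14) contributes at most $Cq(2^{-s}b)^{2\beta}$ to the two divergences. The initial filler of the root contributes at most $Cqh^{*2}$. A node violating (14) contributes at most $Cq$. For large $p$, the expected contribution of the cell is thus at most

$$Cq\,Eh^{*2}+Cq\sum_{s\ge0}2^s(2^{-s}b)^{2\beta}+CMq^{1-p}\le CM^{\eta-1}.\tag{15}$$

*Backward direction.* Multiply each input by $1+\varepsilon$ and interpolate by a Brownian bridge. This gives a piece of length $1+\varepsilon$ and drift $\theta_i$. Cut it into lengths $1,\varepsilon/2,\varepsilon/2$, and append these to queues belonging to the node and its two children. The root starts with filler of length $\varepsilon q/2$. Every node therefore starts with a queue of this length.

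The path $\omega_i(s)+us$ is read from the queue of the node, or from filler if the queue is empty. Under (14) the queue suffices. Stored noise influences nothing before it is read, so the path that is read is a Brownian motion with bounded non-anticipating drift. At depth $s$, this drift differs from $\theta_i$ by at most $L(2^{1-s}b)^\beta$, or by at most $h^*$ on filler. Girsanov's theorem under the ideal law again gives the bound $CM^{\eta-1}$ of (15). For nodes violating (14) we use the Cauchy–Schwarz inequality and $\|T_q\|_2\le Cq$.

In both directions, exchanging $\Lambda$ and $\Lambda'$ costs $C/M$ per cell in squared distance, as in (10). Summing over cells as in (13) proves (b). ■

**Remark 2** We do not know whether $\varepsilon$ can be taken to be zero for $1/2<\beta\le(1+\sqrt5)/4$. In both theorems, the parameter may react to the statistician's decisions, but not to the raw inputs of the converter. Leverage effects are therefore not covered.

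### Geometric Brownian motion

Consider $K$ assets of the form (1), driven by independent Brownian motions. A design consists of an asset $a_i$ and a window $[x_i,x_i+\ell_i]\subset[0,1]$ with $0<\ell_i\le1/n$. The parameter is the volatility of that asset on the window.

In $E^S$ one observes the return over the window. With adjacent windows, this is observation of the price at adaptively chosen times. In $E^X$ one observes, on the window, the increments of

$$dX_t=\sqrt2\log\sigma_{a_i}(t)\,dt+\sqrt{\ell_i}\,dB_t,$$

with fresh noise at each step. For one asset on the regular grid, this is (2).

Let $\Pi_n$ be the class of protocols satisfying the following conditions for every history:

* the pairs $(a_i,x_i)$ and the initial sample are as in $\Pi_n^{\rm chr}$;
* windows of the same asset have disjoint interiors;
* the parameters of each asset are restrictions of one function in $\Sigma(\beta,L)$.

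**Theorem 3** *For $1/2<\beta\le1$ and every $\eta>0$,*

$$\Delta(E^S,E^X;\Pi_n)\le C\sqrt K\,n^\eta\rho_n.$$

*For $0<\beta\le1$ and large $n$, both deficiencies are at least $c\min(1,\rho_n)$. In particular, for fixed $K$ and $0<\beta\le1$, the two adaptive experiments are asymptotically equivalent if and only if $\beta>1/2$.*

**Proof.** *Upper bound.* Let $v$ be the average of $\sigma^2$ over a window of length $\ell$. The log return divided by $\sqrt\ell$ has density

$$\varphi_v(z)\exp(-z\sqrt\ell/2-v\ell/8),$$

where $\varphi_v$ is the $N(0,v)$ density. Given its absolute value, its sign has a law free of $v$. Replacing the sign by a fair coin is therefore reversible in law. The resulting density is $\varphi_v(z)\cosh(z\sqrt\ell/2)e^{-v\ell/8}$. Its $\chi^2$ divergence from $\varphi_v$ is

$$\cosh(v\ell/4)-1\le C\ell^2.\tag{16}$$

Put $\theta_i=\sqrt2\log\sigma_{a_i}(x_i)$. Replacing $N(0,v)$ by $N(0,e^{\sqrt2\theta_i})$ costs at most $C\ell_i^{2\beta}$ in squared Hellinger distance. Replacing the drift in $E^X$ by the constant $\theta_i$ has the same cost. After this replacement, the increment of $X$ divided by $\ell_i$ is sufficient and has law $N(\theta_i,1)$.

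These reductions act on one step at a time. By Lemma 1, their total squared error is at most

$$CE\sum_i\ell_i^{2\beta}\le CKn^{1-2\beta}\le CK\rho_n^2.$$

Theorem 1 for the family $N(0,e^{\sqrt2\theta})$ and the triangle inequality give the upper bound.

*Lower bound.* Observe one asset on the regular grid, and fix the other volatilities. A converter then yields an ordinary Markov kernel, so it suffices to bound the classical deficiencies. By (16), the returns may be replaced by independent $N(0,v_i)$ variables, at a cost $O(n^{-1/2})=o(\min(1,\rho_n))$. We follow the Bayes risk method of Brown and Zhang [4], with the asymmetric prior of Ray and Schmidt-Hieber [16].

Put $m=m_0$, $M=\lfloor n/m\rfloor$ and $\phi(x)=\min(x,1-x)_+$. Fix $\sigma_0\in(\sigma_-,\sigma_+)$ and let

$$\sqrt2\log\frac{\sigma(t)}{\sigma_0}=\frac A{\sqrt m}\sum_{k=1}^M\epsilon_k\,\phi(nt/m-k+1).$$

Here the $\epsilon_k$ are independent Bernoulli variables with mean $2/3$. For small fixed $|A|>0$, these volatilities belong to $\Sigma(\beta,L)$.

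Let $p_0,p_1$ be the two densities on one block, and put $\Psi(t)=\int p_1^{1/2+it}p_0^{1/2-it}$. Fourier inversion of $e^{-|s|/2}$ expresses the Bayes error as

$$\int\min\big(\tfrac23p_1,\tfrac13p_0\big)=\frac{\sqrt2}{6\pi}\int\frac{2^{it}\,\Psi(t)}{t^2+1/4}\,dt.\tag{17}$$

In white noise, $\Psi$ equals

$$\Psi_0(t)=\exp\Big(-\tfrac12(t^2+\tfrac14)A^2\int\phi^2\Big).$$

The Bayes error $e\in(0,1)$ there does not depend on $n$.

For the returns, the logarithm of the ratio of the $l$-th variances is $w_l=\sqrt2Am^{-1/2}(\phi(l/m)+O(1/m))$, and

$$\Psi(t)=\prod_{l=1}^me^{-itw_l/2}\big(\cosh(w_l/2)-2it\sinh(w_l/2)\big)^{-1/2}.$$

For $|t|\le\log m$, the logarithm of the $l$-th factor is

$$-(t^2+\tfrac14)\big(w_l^2/4+itw_l^3/6\big)+O\big(w_l^4(1+t^4)\big).$$

Uniformly in this range, therefore,

$$\Psi(t)=\Psi_0(t)\Big(1-it(t^2+\tfrac14)\frac{\sqrt2A^3\int\phi^3}{3\sqrt m}+o(m^{-1/2})\Big).$$

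The modulus $|\Psi(t)|$ decreases with $|t|$, so it is $O(1/m)$ outside this range. Substituting in (17), the Bayes error $e_m$ for the returns satisfies

$$e_m-e=\frac{A^3\int\phi^3}{9\pi\sqrt m}\int t\sin(t\log2)\,\Psi_0(t)\,dt+o(m^{-1/2}).$$

The last integral is positive, because $\Psi_0$ is a Gaussian function. Thus $e_m-e$ has exact order $m^{-1/2}$ and the sign of $A$.

Now guess all the $\epsilon_k$, with loss one if more than $r=\lfloor Me\rfloor$ guesses are wrong, and loss zero otherwise. The posterior is a product, so the blockwise Bayes rule is optimal. The two Bayes risks are $P(\mathrm{Bin}(M,x)>r)$ at $x=e_m$ and at $x=e$.

The derivative of this probability in $x$ is $MP(\mathrm{Bin}(M-1,x)=r)$. By the local limit theorem, it is at least $c\sqrt M$ for $|x-e|\le M^{-1/2}$. The risks therefore differ by at least

$$c\min\big(1,\sqrt{M/m}\big)\ge c'\min(1,\rho_n).$$

The two signs of $A$ give the two deficiencies. ■
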